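# A Short Proof of Convergence for Sparse Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) methods train a model from loss values while perturbing only selected coordinates. The main theorem for WIS-MeZO bounds the average squared gradient in terms of the number of these coordinates and the gradient energy they capture. We prove this theorem in three displays, with the same step size and constants and no auxiliary lemma. The smoothness bound for one step is a sum over pairs of coordinates, and only its diagonal survives averaging. The original proof concerns the limit of zero perturbation radius, and we show that its conclusion fails at a fixed positive radius. For that case, differentiating the finite difference with respect to the perturbation gives a short proof with no smoothed objective or Taylor remainder, and improves the known bound.

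## 1 Introduction

Fine-tuning a language model from forward passes avoids the memory needed for backpropagation (Malladi et al., 2023). The price is a gradient estimate whose variance grows with the number of perturbed weights. WIS-MeZO (Anonymous, 2026) therefore perturbs only the weights with the largest Wanda scores (Sun et al., 2024).

The main result of that paper, which we call the *source*, is its Theorem 5.8. The proof computes the mean of the estimator, invokes a fourth-moment identity for its mean square, and substitutes both into a descent inequality. The identity is stated without derivation in the proof of an alignment lemma, and finite differences are replaced by exact directional derivatives. A preprint with the same title (Wen et al., 2026) states a finite-difference version, with a smaller step, smooth mini-batch losses and two additional error terms.

We prove both versions by comparing a ZO step directly with a stochastic gradient step. Our contributions are:

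- **A Lemma-Free Proof.** One cancellation replaces both estimator moment formulas. The complete proof of the main theorem is Appendix A.3.
- **Finite Differences Without Remainders.** At positive radius, the same comparison follows from Gaussian integration by parts and the Poincaré inequality. It removes one of the two error terms of Wen et al. (2026). We show that the other is necessary.
- **Energy Capture in One Chain.** For completeness, we condense the proof of the source's Theorem 5.4 into one chain of inequalities.

## 2 Related Work

**Zeroth-Order Optimization.** Summing a smoothness inequality over the iterations is the standard frame for nonconvex stochastic optimization (Ghadimi & Lan, 2013), and we keep it. Finite differences are usually analyzed through a smoothed objective (Nesterov & Spokoiny, 2017), as in the recent alternative proof of Dbouk et al. (2026). For exact directional derivatives, the role of the fourth moment is known (Shukla & Shin, 2023; Coyle et al., 2026). Our cancellation is the elementary fact behind their moment formulas.

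Shamir (2017) controls symmetric differences by concentration, and Akhavan et al. (2022; 2023) use Poincaré inequalities. Lemma 5.7 is a Gaussian instance of that idea, proved by the classical integration by parts behind the uncertainty principle. We absorb bias by completing a square, as Ajalloeian & Stich (2020) do.

**Sparse Optimization.** Ohta et al. (2020) and Liu et al. (2025) obtain rates governed by the number of perturbed coordinates. Guo et al. (2025) also account for the fraction of the squared gradient covered by the mask. The closest results are the two WIS-MeZO theorems above.

## 3 Preliminaries

### 3.1 Zeroth-Order Optimization

Let $f(\mathbf W)$ be an objective on $\mathbb R^{m\times n}$, with mini-batch losses $f(\mathbf W,\mathcal B)$. Norms are Euclidean or Frobenius. A binary mask $\mathbf M$ selects $k=rn$ entries per row, so $d_{\rm eff}=mk$ entries in total.

The perturbation $\mathbf Z^t$ is independent of the past and of the batch $\mathcal B^t$. Its entries are i.i.d. with mean $0$, variance $1$ and finite fourth moment $\mu_4$. Set

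$$a=d_{\rm eff}+\mu_4-1,\qquad \mathbf U^t=\mathbf M\odot\mathbf Z^t/\sqrt r .$$

From a fixed $\mathbf W^0$, the method iterates $\mathbf W^{t+1}=\mathbf W^t-\eta_t\hat{\mathbf G}^t$, where

$$\hat{\mathbf G}^t=\frac{f(\mathbf W^t+\epsilon\mathbf U^t,\mathcal B^t)-f(\mathbf W^t-\epsilon\mathbf U^t,\mathcal B^t)}{2\epsilon}\,\mathbf U^t .$$

By $\epsilon=0$ we mean the limit $\hat{\mathbf G}^t=\langle\nabla f(\mathbf W^t,\mathcal B^t),\mathbf U^t\rangle\mathbf U^t$. This is the estimator analyzed in Appendices A.5 and A.8 of the source.

### 3.2 Wanda Importance Score

Let $V_j$ be the second moment of input feature $j$, and let $\hat V_j$ be its empirical value on $B$ calibration examples. In row $i$, the WIS mask selects the set $I_i$ of the $k$ indices with the largest $\mathbf W_{ij}^2\hat V_j$.

## 4 Methodology

Restrict all vectors to the selected coordinates, and let $g$ be the gradient there. A first-order step $-\alpha H/L$ changes an $L$-smooth objective by at most $1/(2L)$ times

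$$\alpha^2\|H\|^2-2\alpha\langle g,H\rangle. \tag{1}$$

We show that, in expectation, a suitably scaled ZO step obeys the same bound divided by a dimension factor.

When $\epsilon=0$, the vector $H$ is the mini-batch gradient and the factor is $a$. When $\epsilon>0$, the vector $H$ is the gradient of the finite difference *with respect to the perturbation*, and the factor is $2a$. In this case $H$ is exactly the average of the mini-batch gradients at the two query points, so there is no remainder to estimate.

## 5 Theoretical Analysis

We state the results in the order of the source. Proofs are in Appendix A. The main theorem, Theorem 5.6, depends on none of the other results.

### 5.1 Energy Analysis

Let $e_{ij}$ be the expected squared per-example gradient of entry $(i,j)$. Let $c_i$ be the second moment of the backpropagated signal in row $i$.

**Assumption 5.1 (Weak Correlation).** For some $0<\gamma\le\nu$ and all $i,j$, we have $\gamma c_iV_j\le e_{ij}\le\nu c_iV_j$.

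**Assumption 5.2 (Calibration Tails).** For some $c,K>0$, all $j$ and all $\xi\in(0,1)$,
$$\Pr\big(|\hat V_j-V_j|>\xi V_j\big)\le2\exp(-cB\xi^2/K^2).$$

This tail bound is part of the source's sub-Gaussian assumption. Let $I_i^*$ index the $k$ largest $e_{ij}$ in row $i$. Let $\rho_{\rm WIS}$ and $\rho^*$ be the fractions of $\sum_{i,j}e_{ij}>0$ carried by the sets $I_i$ and $I_i^*$, respectively. Suppose $0<w_i^-\le\mathbf W_{ij}^2\le w_i^+$ on $I_i\cup I_i^*$, and put

$$\kappa_\xi=\min_i\frac{\gamma w_i^-(1-\xi)}{\nu w_i^+(1+\xi)} .$$

**Theorem 5.3 (Energy Capture).** *Under Assumptions 5.1 and 5.2, if $B\ge2K^2\log n/(c\xi^2)$, then $\rho_{\rm WIS}\ge\kappa_\xi\rho^*$ with probability at least $1-2/n$.*

A uniform random mask captures the fraction $r$ on average, so WIS does better on this event whenever $\kappa_\xi\rho^*>r$.

### 5.2 Convergence Analysis

Write $\mathbb E_t$ for expectation given the mask and the history before step $t$.

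**Assumption 5.4 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $\Delta=f(\mathbf W^0)-\inf f$ is finite.

**Assumption 5.5 (Bounded Variance).** At $\mathbf W=\mathbf W^t$,
$$\mathbb E_t\nabla f(\mathbf W,\mathcal B^t)=\nabla f(\mathbf W),\qquad \mathbb E_t\|\nabla f(\mathbf W,\mathcal B^t)-\nabla f(\mathbf W)\|^2\le\sigma^2 .$$

The source also uses $\Delta<\infty$, and absorbs $\Delta$ into its $\mathcal O$-notation. Define

$$R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf M\odot\nabla f(\mathbf W^t)\|^2 .$$

**Theorem 5.6 (Main Theorem).** *Under Assumptions 5.4 and 5.5, let $\epsilon=0$ and $\eta_t=r/(La\sqrt{t+1})$. Then*
$$R_T\le\frac{2La\Delta+\sigma^2(1+\log T)}{\sqrt T}.$$
*In particular, if $\rho_{\min}>0$ is a constant with $\|\mathbf M\odot\nabla f(\mathbf W^t)\|^2\ge\rho_{\min}\|\nabla f(\mathbf W^t)\|^2$ almost surely for all $t<T$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf W^t)\|^2\le\frac{2L(d_{\rm eff}+\mu_4-1)\Delta}{\rho_{\min}\sqrt T}+\frac{\sigma^2(1+\log T)}{\rho_{\min}\sqrt T}.$$

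This is Theorem 5.8 of the source, with its step size and the constants from its appendix. The source's proof also treats $\rho_{\min}$ as a constant. If it is read as the random minimum along the trajectory, the bound on $R_T$ controls $\mathbb E[\rho_{\min}T^{-1}\sum_t\|\nabla f(\mathbf W^t)\|^2]$.

The proof uses only the size of the current mask. It therefore also covers masks refreshed from past information, as in WISD-MeZO.

### 5.3 Finite-Difference Analysis

In this subsection $\epsilon>0$ and the perturbations are Gaussian, so $a=d_{\rm eff}+2$. Put $\beta^2=L^2\epsilon^2d_{\rm eff}/r$.

**Lemma 5.7 (Gaussian Comparison).** *Let $u\sim\mathcal N(0,I_s)$, and let $q$ be odd and $C^1$ with $\mathbb E\|\nabla q(u)\|^2<\infty$. Then*
$$\mathbb E[q(u)u]=\mathbb E\nabla q(u),\qquad \mathbb E\|q(u)u\|^2\le2(s+2)\,\mathbb E\|\nabla q(u)\|^2 .$$

**Theorem 5.8 (Positive Radius).** *Suppose Assumption 5.4 holds, the mini-batch losses are $C^1$, and Assumption 5.5 holds at every $\mathbf W$. If $\eta_t=r/(4La\sqrt{t+1})$, then*
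$$R_T\le\frac{8La\Delta+\frac12\sigma^2(1+\log T)}{\sqrt T}+2\beta^2. \tag{2}$$

Dividing by $\rho_{\min}$ again bounds the full gradient. For the same step size, Wen et al. (2026) have $\sigma^2+\beta^2(d_{\rm eff}+4)/4$ in place of $\sigma^2$, and $4\beta^2$ in place of $2\beta^2$. They assume that every mini-batch loss is $L$-smooth, but state the variance bound only at the iterates.

Appendix A.6 shows that their addition to $\sigma^2$ can be dropped under exactly their hypotheses. It also treats the larger step size of Theorem 5.6. A term of order $\beta^2$, however, must remain.

**Proposition 5.9 (Necessity of the Radius Term).** *For every fixed mask and $\epsilon>0$, there is an objective satisfying the hypotheses of Theorem 5.8, with $\sigma=0$ and $\rho_{\min}=1$, such that $\liminf_TR_T\ge\beta^2/(18\pi)$ under either step size above.*

Thus the source's bound, which has no radius term, must be read in the limit $\epsilon=0$ that its proof uses.

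## 6 Conclusion

The main theorem for WIS-MeZO follows from smoothness, one cancellation and a telescoping sum. At zero radius the earlier proof was already short, and we share its outer frame. The saving is that the estimator's moments need no separate treatment and no identity is left to be quoted.

At positive radius the route itself changes. One Gaussian comparison replaces the smoothed objective, Taylor remainder and sixth-moment estimate of the classical analysis, and gives a sharper bound.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. arXiv:2205.13910, 2022.

A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.

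Anonymous. Wanda-guided sparse perturbations for efficient zeroth-order optimization. Submission to ICLR 2027, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

B. Coyle, S. Raj, V. Umathe, E. A. Cherrat, and E. Kashefi. Adaptive directional gradients for parameterised quantum circuits. arXiv:2606.09734, 2026.

H. Dbouk, N. Gazagnadou, M. Reisser, and C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

W. Guo et al. Zeroth-order fine-tuning of LLMs with transferable static sparsity. *ICLR*, 2025.

Y. Liu et al. Sparse MeZO: Less parameters for better performance in zeroth-order LLM fine-tuning. *NeurIPS*, 2025.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

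Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

M. Ohta, N. Berger, A. Sokolov, and S. Riezler. Sparse perturbations for improved convergence in stochastic zeroth-order optimization. arXiv:2006.01759, 2020.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18, 2017.

K. Shukla and Y. Shin. Randomized forward mode of automatic differentiation for optimization algorithms. arXiv:2310.14168, 2023.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

M. Sun, Z. Liu, A. Bair, and J. Z. Kolter. A simple and effective pruning approach for large language models. *ICLR*, 2024.

Z. Wen, X. Song, J. Wang, P. Luo, J. Zeng, D. Li, and T. Sun. Wanda-guided sparse perturbations for efficient zeroth-order optimization. arXiv:2611.16317, 2026.

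## A Proofs

### A.1 Notation

Put $s=d_{\rm eff}$, and identify matrices supported on the mask with vectors in $\mathbb R^s$. At step $t$, write

$$u=\mathbf M\odot\mathbf Z^t,\qquad g=g^t=\mathbf M\odot\nabla f(\mathbf W^t),\qquad G=\mathbf M\odot\nabla f(\mathbf W^t,\mathcal B^t),\qquad f_t=f(\mathbf W^t).$$

We use smoothness in the form $f(\mathbf W^t-v)\le f_t-\langle g,v\rangle+\frac L2\|v\|^2$ for $v\in\mathbb R^s$. This follows by integrating $\nabla f$ along the segment.

### A.2 Proof of Theorem 5.3

*Proof.* By a union bound, $|\hat V_j-V_j|\le\xi V_j$ holds for all $j$ with probability at least $1-2/n$. On this event, every row satisfies

$$\sum_{j\in I_i}e_{ij}\ge\frac{\gamma c_i}{(1+\xi)w_i^+}\sum_{j\in I_i}\mathbf W_{ij}^2\hat V_j\ge\frac{\gamma c_i}{(1+\xi)w_i^+}\sum_{j\in I_i^*}\mathbf W_{ij}^2\hat V_j\ge\kappa_\xi\sum_{j\in I_i^*}e_{ij}.$$

The middle step is the definition of $I_i$. The outer steps use Assumption 5.1 and the bounds on $\mathbf W_{ij}^2$ and $\hat V_j$. Now sum over $i$. □

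### A.3 Proof of Theorem 5.6

*Proof.* Put $\alpha=1/\sqrt{t+1}$. The update subtracts $\alpha\langle G,u\rangle u/(La)$ from $\mathbf W^t$, so smoothness gives

$$2La\,(f_{t+1}-f_t)\le\sum_{i,j}u_iu_j\,G_i\Big(\alpha^2\frac{\|u\|^2}{a}G_j-2\alpha g_j\Big).$$

Average over $u$. The terms with $i\ne j$ vanish, because each monomial $u_iu_j$ or $u_iu_ju_l^2$ contains an independent centered variable to the first power. On the diagonal, $\mathbb E u_i^2=1$ and $\mathbb E[u_i^2\|u\|^2]=\mu_4+s-1=a$. Since $\mathbb E_tG=g$ and $\mathbb E_t\|G\|^2\le\|g\|^2+\sigma^2$, we get

$$2La\,\mathbb E_t[f_{t+1}-f_t]\le\mathbb E_t\big[\alpha^2\|G\|^2-2\alpha\langle g,G\rangle\big]\le\alpha^2\sigma^2-(2\alpha-\alpha^2)\|g\|^2 .$$

In particular, each $\mathbb Ef_t$ is finite. For $t<T$ we have $2\alpha-\alpha^2\ge\alpha\ge1/\sqrt T$. Taking expectations and summing gives

$$\sqrt T\,R_T=\frac1{\sqrt T}\sum_{t<T}\mathbb E\|g^t\|^2\le2La\Delta+\sum_{t<T}\frac{\sigma^2}{t+1}\le2La\Delta+\sigma^2(1+\log T).$$

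The second claim follows from $\|g^t\|^2\ge\rho_{\min}\|\nabla f(\mathbf W^t)\|^2$. □

### A.4 Proof of Lemma 5.7

We use two classical facts about a $C^1$ function $\psi$ of a standard Gaussian vector $u$.

- *Integration by parts* (Stein, 1981): $\mathbb E[u_i\psi]=\mathbb E\,\partial_i\psi$ whenever both integrands are integrable.
- *Poincaré inequality* (Boucheron et al., 2013, Theorem 3.20): $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$.

*Proof.* First suppose $q$ is bounded. It is odd, so it has mean zero and $\mathbb Eq^2\le\mathbb E\|\nabla q\|^2$. Integrate by parts with $\psi=u_iq^2$ and sum over $i$:

$$\mathbb E\|qu\|^2=s\,\mathbb Eq^2+2\,\mathbb E\langle qu,\nabla q\rangle\le(s+2)\,\mathbb E\|\nabla q\|^2+\tfrac12\mathbb E\|qu\|^2 .$$

Rearranging gives the inequality. For general $q$, apply it to $N\tanh(q/N)$, whose gradient has norm at most $\|\nabla q\|$, and let $N\to\infty$ using Fatou's lemma. The identity is then integration by parts with $\psi=q$. □

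### A.5 Proof of Theorem 5.8

*Proof.* Let $\lambda=\epsilon/\sqrt r$ and $F=f(\cdot,\mathcal B^t)$. Then $\hat{\mathbf G}^t=q(u)u/r$ for the odd function

$$q(u)=\frac{F(\mathbf W^t+\lambda u)-F(\mathbf W^t-\lambda u)}{2\lambda},$$

whose gradient is

$$H=\tfrac12\,\mathbf M\odot\big[\nabla F(\mathbf W^t+\lambda u)+\nabla F(\mathbf W^t-\lambda u)\big].$$

Let $h=\mathbb E_t[H\mid u]$. The variance bound at the two query points and convexity give $\mathbb E_t\|H-h\|^2\le\sigma^2$. Smoothness of $f$ gives $\|h-g\|\le L\lambda\|u\|$, so $\mathbb E_t\|h-g\|^2\le\beta^2$. In particular, Lemma 5.7 applies for almost every batch.

For any step size written as $\eta_t=\alpha r/(LD)$, smoothness gives

$$2LD\,\mathbb E_t[f_{t+1}-f_t]\le\frac{\alpha^2}{D}\,\mathbb E_t\|qu\|^2-2\alpha\langle g,\mathbb E_t[qu]\rangle. \tag{3}$$

Take $D=2a$ and $\alpha=\alpha_t=1/(2\sqrt{t+1})$. By Lemma 5.7, the right side is at most the mean of (1). Since $\alpha^2\le\alpha$,

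$$\begin{aligned}\mathbb E_t\big[\alpha^2\|H\|^2-2\alpha\langle g,H\rangle\big]&\le\alpha^2\sigma^2+\alpha\,\mathbb E_t\big[\|h\|^2-2\langle g,h\rangle\big]\\&=\alpha^2\sigma^2+\alpha\,\mathbb E_t\|h-g\|^2-\alpha\|g\|^2 .\end{aligned}$$

Taking expectations and summing yields

$$\sum_{t<T}\alpha_t\,\mathbb E\|g^t\|^2\le4La\Delta+\tfrac14\sigma^2(1+\log T)+\beta^2\sum_{t<T}\alpha_t .$$

The left side is at least $\sqrt T R_T/2$, and $\sum_{t<T}\alpha_t\le\sqrt T$. This proves (2). □

### A.6 Supplementary Finite-Difference Results

Both variants below split a linear part from $q$. For that part, the cancellation in A.3 gives $\mathbb E\|\langle v,u\rangle u\|^2=a\|v\|^2$ for fixed $v$. We keep the notation of A.5.

**Proposition A.1 (Variance Only at the Iterates).** *Suppose Assumptions 5.4 and 5.5 hold and every mini-batch loss is $L$-smooth. With Gaussian perturbations and $\eta_t=r/(4La\sqrt{t+1})$, the bound (2) holds with $4\beta^2$ in place of $2\beta^2$.*

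*Proof.* Now $\|H-G\|\le L\lambda\|u\|$. Put $e=\mathbb E_t[H-G]$, so that $\|e\|\le\beta$ and $\mathbb E_t[qu]=g+e$. Write $q=\langle G+e,u\rangle+b$. Then $b$ is odd and $\mathbb E_t\|\nabla b\|^2=\mathbb E_t\|H-G-e\|^2\le\beta^2$. Lemma 5.7 and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ give

$$\mathbb E_t\|qu\|^2\le2a\big(\|g+e\|^2+\sigma^2+2\beta^2\big).$$

With $D=2a$ and $\alpha=1/(2\sqrt{t+1})\le\frac12$, the right side of (3) is at most

$$\alpha^2(\sigma^2+2\beta^2)+\alpha(\|e\|^2-\|g\|^2)\le\alpha^2\sigma^2+2\alpha\beta^2-\alpha\|g\|^2.$$

Sum as in A.5. □

**Proposition A.2 (The Original Step Size).** *Under the hypotheses of Theorem 5.8, but with $\eta_t=r/(La\sqrt{t+1})$,*
$$R_T\le\frac{8La\Delta+24\sigma^2(1+\log T)}{\sqrt T}+80\beta^2 .$$

*Proof.* Write $q=\langle g,u\rangle+b$. Then $b$ is odd and $\mathbb E_t\|\nabla b\|^2=\mathbb E_t\|H-g\|^2\le\sigma^2+\beta^2$. Lemma 5.7 and $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$ give

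$$\mathbb E_t\|qu\|^2\le\tfrac32a\|g\|^2+6a(\sigma^2+\beta^2).$$

Also,

$$-2\langle g,\mathbb E_t[qu]\rangle\le-2\|g\|^2+2\beta\|g\|\le-\tfrac74\|g\|^2+4\beta^2.$$

With $D=a$ and $\alpha=1/\sqrt{t+1}$, the right side of (3) is therefore at most $6\alpha^2\sigma^2+10\alpha\beta^2-\frac\alpha4\|g\|^2$. Sum as before, using $\sum_{t<T}(t+1)^{-1/2}\le2\sqrt T$. □

### A.7 Proof of Proposition 5.9

*Proof.* Let $w_1,\dots,w_s$ be the selected coordinates. Let every mini-batch loss equal

$$f=\sum_{i=1}^s\phi(w_i),\qquad\phi(w)=\tfrac12w^2+\tfrac14w|w|.$$

Then $f\ge0$, $\phi'(w)=w+|w|/2$, $L=3/2$, $\sigma=0$ and $\rho_{\min}=1$. By Lemma 5.7 and the symmetry of $u_i$,

$$\mathbb E_t[qu_i]=w_i^t+\tfrac12\mathbb E_t|w_i^t+\lambda u_i|\ge w_i^t+\tfrac\lambda2\,\mathbb E|u_i|=w_i^t+\frac{\lambda}{\sqrt{2\pi}} .$$

Hence $y_t=\mathbb Ew_i^t+\lambda/\sqrt{2\pi}$ satisfies $y_{t+1}\le(1-\eta_t/r)\,y_t$. Since $\eta_t/r\le1$ and $\sum_t\eta_t=\infty$, we have $\limsup_ty_t\le0$. Finally, $|\phi'(w)|\ge|w|/2$, so

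$$\liminf_t\mathbb E\|g^t\|^2\ge\frac14\sum_{i=1}^s\liminf_t(\mathbb Ew_i^t)^2\ge\frac{s\lambda^2}{8\pi}=\frac{\beta^2}{18\pi}.$$

The averages $R_T$ inherit this lower limit. □
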